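\documentclass[leqno]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Leb}{\mathcal{L}^n}
\newcommand{\A}{\mathcal{A}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Rep}{\mathsf{R}_\varepsilon}
\DeclareMathOperator{\Div}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumptions}[theorem]{Assumptions}

\begin{document}
\title{A heat semigroup proof of the Benamou--Brenier formula for the Schr\"odinger problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
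\maketitle

\begin{abstract}
Garatti, Nenna, Rota Nodari and Tamanini recently gave a PDE proof of the Benamou--Brenier formula for the Schr\"odinger problem, with uniqueness of the minimizer, for strongly log-concave marginals with two-sided Hessian bounds. We give a short proof of their theorem, based on two elementary inequalities for the heat semigroup. It uses no growth estimate on the potentials, no moment estimate along the entropic interpolation, no uniqueness theorem for the Fokker--Planck equation and no stochastic calculus. It applies to all marginals with finite entropy and finite second moment.
\end{abstract}

\section{Introduction}

In 1931 Schr\"odinger \cite{Sch31} asked how a large population of independent Brownian particles behaves when it is conditioned on its initial and final distributions $\mu_0,\mu_1\in\mathcal P(\R^n)$. In its modern form \cite{Fol88,Leo14}, the \emph{Schr\"odinger problem} is
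\[
\boxed{\inf\bigl\{H(\sigma\mid\Rep):\sigma\in\Gamma(\mu_0,\mu_1)\bigr\}.}
\]
Here $H$ is the relative entropy, $\sigma$ ranges over the couplings of $\mu_0$ and $\mu_1$, and the density of $\Rep$ is the heat kernel of variance $\varepsilon>0$. After multiplication by $\varepsilon$, the problem converges to quadratic optimal transport as $\varepsilon\to0$ \cite{Mik04,Leo14}. Its minimizer has the form $(f\otimes g)\Rep$. Running the heat flow forward from $f$ and backward from $g$ produces functions $f_t,g_t$, and with them the \emph{entropic interpolation} $\mu_t=f_tg_t\Leb$ and the \emph{potential} $\psi_t=\varepsilon\log g_t$.

Benamou and Brenier \cite{BB00} expressed the quadratic transport cost as a least kinetic action under the continuity equation. The entropic cost has a similar expression under the Fokker--Planck equation, and the optimal pair is $(\mu_t,\nabla\psi_t)$. Two kinds of proof are known.

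The first kind is probabilistic \cite{MT06,Leo14,CGP16,GLR17}. It covers marginals of finite entropy, but relies on substantial results. One needs Girsanov's theory under a finite entropy condition \cite{Leo12}, and one has to identify the drift of the optimal process. One must also lift an arbitrary weak solution of the Fokker--Planck equation to a measure on paths, by the methods of \cite{CL95} or by a superposition principle \cite{Tre16}; see also the comments in \cite[Section 1]{GNRT26}.

The second kind is analytic. Gigli and Tamanini \cite{GT20} treated marginals with bounded densities and supports, on $\mathrm{RCD}^*(K,N)$ spaces. The work closest to ours is that of Garatti, Nenna, Rota Nodari and Tamanini \cite{GNRT26}, who consider $\mu_i=e^{-V_i}\Leb$ with $D^2V_i$ bounded above and below by positive constants. They differentiate $t\mapsto\int\psi_t\de\mu_t$ and integrate by parts on the whole space. To justify this, they use the Hessian bounds on $\psi_t$ of \cite{CCGT24,Con24}, Gaussian moment bounds for $\mu_t$, and weighted estimates on the derivatives of its density, obtained from Kato's inequality.

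Our aim is to show that these estimates can all be avoided. We make two changes to the argument.

First, we do not compute the action of $(\mu_t,\nabla\psi_t)$, since an upper bound is enough. The reverse logarithmic Sobolev inequality bounds the kinetic energy at time $t$ by a \emph{difference quotient} of a monotone function, whose total increase is at most the expected optimal value. It remains only to integrate in $t$.

Second, we obtain the lower bound and uniqueness from a single inequality. We test a competitor $(\nu,v)$ against bounded solutions of the Hamilton--Jacobi--Bellman equation that are allowed to \emph{jump} by an arbitrary bounded function $\varphi$ at an intermediate time $s$. The choice $\varphi=0$ gives the lower bound, and varying $\varphi$ shows that a minimizer has $\nu_s=\mu_s$. The unboundedness of $g$ is handled by one truncation, for which the finiteness of the entropy supplies a dominating function.

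The ingredients are classical. For the reverse logarithmic Sobolev inequality see \cite[Section 5.5]{BGL14}. Its relation to the Schr\"odinger problem is studied in \cite{CCG20}, and the corrector estimate \cite[(1.7)]{CCGT23} corresponds to our inequality \eqref{eq:increment} on the whole time interval. Testing against logarithms of solutions of the heat equation is the usual duality argument \cite{DG87,MT06,GT20}, and a truncation of the final datum is also used in \cite[Lemma 4.5]{GNRT26}. Our contribution is the short proof obtained by combining these tools as described above. We do not claim the formula itself as new, even for marginals of finite entropy. Apart from basic measure theory, the proof quotes only the existence of the factors $f,g$, which is needed to state the result.

\begin{theorem}[Short form of Theorem \ref{thm:main}]
Let $\mu_0,\mu_1$ have finite entropy and finite second moment, and let $\varepsilon>0$. Then
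\[
\varepsilon\min_{\sigma\in\Gamma(\mu_0,\mu_1)}H(\sigma\mid\Rep)
=\varepsilon H(\mu_0\mid\Leb)+\min\int_0^1\!\!\int\frac{\abs{v_t}^2}{2}\de\nu_t\de t,
\]
where the last minimum is over the weak solutions of $\partial_t\nu_t-\frac\varepsilon2\Delta\nu_t+\Div(v_t\nu_t)=0$ that join $\mu_0$ to $\mu_1$. It is attained only at $(\mu_t,\nabla\psi_t)$.
\end{theorem}

\paragraph*{Outline of the contents} Section \ref{sec:setting} fixes the notation. Section \ref{sec:result} contains the assumptions and the precise statement. In Section \ref{sec:proofs} we prove the two semigroup inequalities and then the theorem.

\section{Preliminaries and setting}\label{sec:setting}

The parameter $\varepsilon>0$ is fixed, and we mostly leave it out of the notation. We use the conventions $0\cdot\infty=0$ and $0\log0=0$. The convex function $\Phi(z)=z\log z$ is bounded from below on $[0,\infty)$ and satisfies Young's inequality
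\begin{equation}\label{eq:young}
\Phi(z)\ge z\ell+z-e^\ell\qquad(z\ge0,\ \ell\in\R).
\end{equation}

\paragraph{The heat semigroup} Let $\mathsf r_s(x,y)=(2\pi s)^{-n/2}e^{-\abs{x-y}^2/(2s)}$ and
\[
P_tw(x)=\int w(y)\,\mathsf r_{\varepsilon t}(x,y)\de y\quad(t>0),\qquad P_0w=w.
\]
This is defined, possibly with value $+\infty$, for every Borel function $w$ bounded from below. By Tonelli's theorem, $P_sP_tw=P_{s+t}w$ for such $w$, and $\int\tilde w\,P_tw\de x=\int w\,P_t\tilde w\de x$ for $w,\tilde w\ge0$.

\begin{remark}\label{rem:smooth}
Suppose that $w\ge0$ and $0<P_Tw(x_0)<\infty$ for some $T>0$ and some $x_0$. For $(t,x)$ in a compact subset of $(0,T)\times\R^n$, the kernel $\mathsf r_{\varepsilon t}(x,y)$ and each of its derivatives in $(t,x)$ are bounded by a constant times $\mathsf r_{\varepsilon T}(x_0,y)$. Hence $P_tw$ can be differentiated under the integral sign, and it is a smooth positive solution of $\partial_tP_tw=\frac\varepsilon2\Delta P_tw$ on $(0,T)\times\R^n$.
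\end{remark}

\paragraph{The Schr\"odinger problem} Put $\Rep=\mathsf r_\varepsilon\,\Leb\otimes\Leb$. For a probability measure $\sigma$ and a $\sigma$-finite measure $\mathfrak m$, let $H(\sigma\mid\mathfrak m)=\int\Phi(p)\de\mathfrak m$ if $\sigma=p\,\mathfrak m$, and $H(\sigma\mid\mathfrak m)=+\infty$ if $\sigma\not\ll\mathfrak m$. Suppose that $\mathfrak m$ is $\Leb$ or $\Rep$ and that $\sigma$ has finite second moment. Then \eqref{eq:young} with $\ell=-\abs{\,\cdot\,}^2$ shows that the negative part of $\Phi(p)$ is integrable. So the entropy is well defined, and
\begin{equation}\label{eq:L1}
H(\sigma\mid\mathfrak m)<+\infty\quad\Longrightarrow\quad\log p\in L^1(\sigma).
\end{equation}

Let $\mu_i=\varrho_i\Leb$, $i=0,1$. Suppose that the minimizer of $H(\,\cdot\mid\Rep)$ on $\Gamma(\mu_0,\mu_1)$ is $\gamma=(f\otimes g)\Rep$, with $f,g:\R^n\to[0,\infty)$ Borel (see Proposition \ref{prop:static}). For $t\in[0,1]$ set
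\[
f_t=P_tf,\qquad g_t=P_{1-t}g,\qquad\varrho_t=f_tg_t,\qquad\mu_t=\varrho_t\Leb.
\]
The notation is consistent at $t=0,1$, because the marginal constraints on $\gamma$ say that $fg_0=\varrho_0$ and $f_1g=\varrho_1$ a.e. In particular, each of $g_0,f_1$ is finite and positive at some point. By Remark \ref{rem:smooth}, $f_t$ and $g_t$ are smooth and positive on $(0,1)\times\R^n$, and there we define $\psi_t=\varepsilon\log g_t$.

\paragraph{Fokker--Planck pairs} The competitors in the dynamic problem are the following.

\begin{definition}\label{def:FP}
Let $(\nu_t)_{t\in[0,1]}$ be a narrowly continuous curve in $\mathcal P(\R^n)$, and let $v$ be a Borel vector field with $\int_0^1\!\int\abs{v_t}\de\nu_t\de t<\infty$. We call $(\nu,v)$ a \emph{Fokker--Planck pair} if
\begin{equation}\label{eq:FP}
\int u_b\de\nu_b-\int u_a\de\nu_a=\int_a^b\!\!\int\Bigl(\partial_tu_t+\frac\varepsilon2\Delta u_t+v_t\cdot\nabla u_t\Bigr)\de\nu_t\de t
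\end{equation}
holds with $a=0$, $b=1$ for all $u\in C_c^\infty([0,1]\times\R^n)$. The pair is \emph{admissible} if moreover $\nu_0=\mu_0$ and $\nu_1=\mu_1$. Its \emph{action} is
\[
\A(\nu,v)=\int_0^1\!\!\int\frac{\abs{v_t}^2}{2}\de\nu_t\de t.
\]
Velocities that agree $\nu_t\de t$-almost everywhere are identified.
\end{definition}

This is the notion of \cite[Definition 2.4]{GNRT26}. The test functions there are only $C^1$ in time, which is equivalent by mollification. It is also required there that $v_t\in L^1(\nu_t)$ for every $t$, which is achieved by setting $v_t=0$ on a negligible set of times.

\begin{remark}\label{rem:test}
Identity \eqref{eq:FP} extends to all $0\le a<b\le1$ and all $u\in C^\infty([a,b]\times\R^n)$ that are bounded with bounded derivatives. Indeed, use the test function $\chi_j(t)\zeta(x/R)u_t(x)$, where $\zeta\in C_c^\infty(\R^n)$ equals $1$ near the origin and $\chi_j\in C_c^\infty(a,b)$ are standard cut-offs increasing to $1$. Let $j\to\infty$, using narrow continuity, and then $R\to\infty$, using dominated convergence.
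\end{remark}

\section{The class of marginals and the main result}\label{sec:result}

The proof in \cite{GNRT26} uses a bound $\abs{\nabla\psi_t(x)}\le C(1+\abs x)$ that is uniform in time. Such a bound can fail for very simple marginals.

\begin{example}
Let $n=\varepsilon=1$, $f=\mathsf r_1(0,\cdot)$ and $g=2\cdot\mathbf 1_{(0,\infty)}$. Then $\gamma=(f\otimes g)\mathsf R_1$ is a probability measure, and its marginals $\mu_0,\mu_1$ have bounded densities with Gaussian decay. It is the optimal coupling, because $H(\sigma\mid\mathsf R_1)=H(\sigma\mid\gamma)+\int\log f\de\mu_0+\log2$ on $\Gamma(\mu_0,\mu_1)$. However, $\psi_t'(0)=\sqrt{2/(\pi(1-t))}$ is unbounded as $t\to1$.
\end{example}

Our proof needs no pointwise bound, and we assume only the following.

\begin{assumptions}\label{ass}
For $i=0,1$, the probability measure $\mu_i=\varrho_i\Leb$ has finite second moment and $H(\mu_i\mid\Leb)<+\infty$.
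\end{assumptions}

\begin{remark}\label{rem:compare}
In \cite[Assumptions 3.3]{GNRT26} one has $\varrho_i=e^{-V_i}$ with $V_i\in C^2(\R^n)$ and $C^{-1}\mathrm{Id}\le D^2V_i\le C\,\mathrm{Id}$. Then $\varrho_i$ has Gaussian decay and $\abs{V_i}$ grows at most quadratically, so Assumptions \ref{ass} hold.
\end{remark}

\begin{proposition}\label{prop:static}
Under Assumptions \ref{ass}, $H(\,\cdot\mid\Rep)$ has a unique minimizer $\gamma$ on $\Gamma(\mu_0,\mu_1)$, and $\gamma=(f\otimes g)\Rep$ for some Borel functions $f,g:\R^n\to[0,\infty)$. Moreover,
\begin{equation}\label{eq:S}
S:=H(\gamma\mid\Rep)-H(\mu_0\mid\Leb)=\int\log\frac{g(y)}{g_0(x)}\de\gamma(x,y),
\end{equation}
and the integrand belongs to $L^1(\gamma)$.
\end{proposition}

\begin{proof}
By \cite[Proposition 2.1(i)]{GT21}, the first assertion holds for absolutely continuous marginals under two conditions: there is a Borel function $B\ge0$ in $L^1(\mu_0)\cap L^1(\mu_1)$ with $\int e^{-B(x)-B(y)}\de\Rep<\infty$, and $H(\mu_0\otimes\mu_1\mid\Rep)<\infty$. The first is met by $B(x)=\abs x^2$. The second holds because $\log\varrho_0(x)$, $\log\varrho_1(y)$ and $\log\mathsf r_\varepsilon(x,y)$ are $\mu_0\otimes\mu_1$-integrable.

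Since $fg_0=\varrho_0$, the integrand in \eqref{eq:S} equals $\log(f(x)g(y))-\log\varrho_0(x)$ for $\gamma$-a.e.\ $(x,y)$. Both terms are in $L^1(\gamma)$ by \eqref{eq:L1}, and their integrals are the two entropies.
\end{proof}

\begin{theorem}[Benamou--Brenier formula for the Schr\"odinger problem]\label{thm:main}
Let Assumptions \ref{ass} hold and let $\varepsilon>0$. Then
\[
\varepsilon\min_{\sigma\in\Gamma(\mu_0,\mu_1)}H(\sigma\mid\Rep)
=\varepsilon H(\mu_0\mid\Leb)+\min\bigl\{\A(\nu,v):(\nu,v)\text{ admissible}\bigr\},
\]
and $(\mu,\nabla\psi)$ is the only minimizer on the right-hand side.
\end{theorem}

Every $\mu_t$ has a density, so the statement remains true if the competitors are restricted to curves $\nu_t=\eta_t\Leb$. By Remark \ref{rem:compare}, it therefore contains \cite[Theorem 3.6]{GNRT26}.

We have to show that the least action is $\varepsilon S$. Proposition \ref{prop:upper} gives the upper bound, and Proposition \ref{prop:lower} gives the lower bound with a remainder that identifies the optimal curve. That remainder can be written as follows.

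\begin{corollary}
Under Assumptions \ref{ass}, every admissible pair satisfies
\[
\A(\nu,v)\ge\A(\mu,\nabla\psi)+\varepsilon H(\nu_s\mid\mu_s)\qquad\text{for all }s\in(0,1).
\]
\end{corollary}

\begin{proof}
By the Donsker--Varadhan formula \cite[Lemma 1.4.3]{DE97}, $H(\nu_s\mid\mu_s)$ is the supremum of $\int\varphi\de\nu_s-\log\int e^\varphi\de\mu_s$ over bounded Borel $\varphi$. Apply Proposition \ref{prop:lower} and Theorem \ref{thm:main}.
\end{proof}

The corollary is not used below. It is an analogue for time marginals of Csisz\'ar's inequality for entropic projections \cite{Csi75}.

\section{Proofs}\label{sec:proofs}

\subsection{Two inequalities for the heat semigroup}

Both lemmas are known (see the Introduction). We prove them in the form we need.

\begin{lemma}[reverse logarithmic Sobolev inequality]\label{lem:reverse}
Let $w:\R^n\to[0,\infty)$ be Borel, with $0<P_Tw(x_0)<\infty$ for some $T>0$ and some $x_0$. Then, for $0<\tau<T$,
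\[
P_\tau\Phi(w)\ge\Phi(P_\tau w)+\frac{\varepsilon\tau}{2}\,\abs{\nabla\log P_\tau w}^2\,P_\tau w\qquad\text{on }\R^n.
\]
\end{lemma}

\begin{proof}
Fix $x$, and put $m=P_\tau w(x)$ and $p=\nabla\log P_\tau w(x)$. Differentiating the kernel, as Remark \ref{rem:smooth} allows, gives
\[
\int(y-x)\,w(y)\,\mathsf r_{\varepsilon\tau}(x,y)\de y=\varepsilon\tau\,m\,p.
\]
The affine function $\ell(y)=\log m+p\cdot(y-x)-\frac{\varepsilon\tau}{2}\abs p^2$ satisfies $P_\tau e^\ell(x)=m=P_\tau w(x)$. Hence \eqref{eq:young} yields
\[
P_\tau\Phi(w)(x)\ge P_\tau(w\ell)(x)=m\log m+\frac{\varepsilon\tau}{2}\,m\abs p^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dual}
Let $(\nu,v)$ be a Fokker--Planck pair and $0\le a<b\le1$. For every Borel function $h$ with $0<\inf h\le\sup h<\infty$,
\[
\int\log h\de\nu_b-\int\log P_{b-a}h\de\nu_a\le\frac1\varepsilon\int_a^b\!\!\int\frac{\abs{v_t}^2}{2}\de\nu_t\de t.
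\]
\end{lemma}

\begin{proof}
Suppose first that $\log h\in C_c^\infty(\R^n)$. Then $u_t=\log P_{b-t}h$ is smooth and bounded on $[a,b]\times\R^n$, with bounded derivatives, and
\[
\partial_tu_t+\frac\varepsilon2\Delta u_t+v_t\cdot\nabla u_t=-\frac\varepsilon2\abs{\nabla u_t}^2+v_t\cdot\nabla u_t\le\frac{\abs{v_t}^2}{2\varepsilon}.
\]
The claim follows from \eqref{eq:FP} and Remark \ref{rem:test}. In general, $\log h$ is the $(\nu_b+\Leb)$-a.e.\ limit of a uniformly bounded sequence $\log h_j\in C_c^\infty(\R^n)$. Then $P_{b-a}h_j\to P_{b-a}h$ everywhere, and we conclude by dominated convergence.
\end{proof}

\subsection{Proof of the main Theorem}

From now on Assumptions \ref{ass} are in force, and $S$ is the number defined in \eqref{eq:S}.

\begin{proposition}\label{prop:upper}
The pair $(\mu,\nabla\psi)$ is admissible, and $\A(\mu,\nabla\psi)\le\varepsilon S$.
\end{proposition}

\begin{proof}
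\emph{The action.} Recall that $g_0=P_tg_t$ is finite a.e.\ on $\{f>0\}$. For $t\in(0,1]$ define
\[
E(t)=\int_{\{f>0\}}f\,\bigl(P_t\Phi(g_t)-\Phi(g_0)\bigr)\de x.
\]
The integrand is nonnegative by Jensen's inequality, and $E(1)=S$ by \eqref{eq:S} and Fubini's theorem. Let $0<t<t+\tau\le1$. Lemma \ref{lem:reverse}, with $w=g_{t+\tau}$ and $T=t+\tau$, reads
\[
P_\tau\Phi(g_{t+\tau})\ge\Phi(g_t)+\frac{\tau}{2\varepsilon}\abs{\nabla\psi_t}^2g_t.
\]
Apply $P_t$, subtract $\Phi(g_0)$ and integrate against $f$. All three resulting integrands are nonnegative, and the symmetry of $P_t$ gives
\begin{equation}\label{eq:increment}
E(t+\tau)\ge E(t)+\frac\tau\varepsilon\int\frac{\abs{\nabla\psi_t}^2}{2}\de\mu_t.
\end{equation}
In particular $E$ is nondecreasing, with values in $[0,S]$. Integrating \eqref{eq:increment} in $t$, we find
\[
\int_0^{1-\tau}\!\!\int\frac{\abs{\nabla\psi_t}^2}{2}\de\mu_t\de t
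\le\frac\varepsilon\tau\Bigl(\int_{1-\tau}^1E(t)\de t-\int_0^\tau E(t)\de t\Bigr)\le\varepsilon S.
\]
Letting $\tau\to0$ proves the bound on the action.

\emph{Admissibility.} For $0<t<1$, completing the square gives
\[
\mathsf r_{\varepsilon t}(x,z)\,\mathsf r_{\varepsilon(1-t)}(z,y)=\mathsf r_\varepsilon(x,y)\,\mathsf r_{\varepsilon t(1-t)}\bigl((1-t)x+ty,z\bigr).
\]
So $\mu_t$ is the law of $(1-t)X+tY+\sqrt{\varepsilon t(1-t)}\,Z$, where $(X,Y)$ has law $\gamma$ and $Z$ is an independent standard Gaussian vector. This is also true for $t=0,1$. Hence $(\mu_t)$ is a narrowly continuous curve of probability measures from $\mu_0$ to $\mu_1$. On $(0,1)\times\R^n$ we have, in the classical sense,
\[
\partial_t\varrho_t=\frac\varepsilon2\bigl(g_t\Delta f_t-f_t\Delta g_t\bigr)=\frac\varepsilon2\Delta\varrho_t-\Div(\varrho_t\nabla\psi_t).
\]
Thus $(\mu,\nabla\psi)$ satisfies \eqref{eq:FP} for compactly supported $u$ and $0<a<b<1$. Since the action is finite, $\int_0^1\!\int\abs{\nabla\psi_t}\de\mu_t\de t<\infty$, and we can let $a\to0$ and $b\to1$.
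\end{proof}

\begin{proposition}\label{prop:lower}
For every admissible pair $(\nu,v)$, every $s\in(0,1)$ and every bounded Borel function $\varphi$,
\begin{equation}\label{eq:lower}
\frac1\varepsilon\A(\nu,v)\ge S+\int\varphi\de\nu_s-\log\int e^\varphi\de\mu_s.
\end{equation}
\end{proposition}

\begin{proof}
Adding a constant to $\varphi$ does not change \eqref{eq:lower}, so we assume $\varphi\le0$. Define
\[
Qh=P_s\bigl(e^\varphi P_{1-s}h\bigr).
\]
Let $h$ be as in Lemma \ref{lem:dual}. Apply that lemma to $h$ on $[s,1]$ and to $e^\varphi P_{1-s}h$ on $[0,s]$, and add. The terms $\int\log P_{1-s}h\de\nu_s$ cancel. Since $\gamma$ has marginals $\nu_0$ and $\nu_1$, what remains is
\begin{equation}\label{eq:bounded}
\frac1\varepsilon\A(\nu,v)-\int\varphi\de\nu_s\ge\int\log\frac{h(y)}{Qh(x)}\de\gamma(x,y).
\end{equation}

We claim that \eqref{eq:bounded} also holds for $h=g$. Take $h=\theta_k(g)$, where $\theta_k(z)=\min\{z,k\}+1/k$. The operator $Q$ is linear and order preserving, and $Q1\le1$. Therefore $Qh\le\theta_k(Qg)$, and the right-hand side of \eqref{eq:bounded} is at least
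\[
\int\log\frac{\theta_k(g(y))}{\theta_k(Qg(x))}\de\gamma(x,y).
\]
Since $\theta_k(z)$ is nondecreasing and $\theta_k(z)/z$ is nonincreasing, the ratio $\theta_k(z)/\theta_k(z')$ lies between $1$ and $z/z'$ for all $z,z'>0$. Moreover $e^{-\|\varphi\|_\infty}g_0\le Qg\le g_0$. So, $\gamma$-a.e.,
\[
\abs*{\log\frac{\theta_k(g(y))}{\theta_k(Qg(x))}}\le\abs*{\log\frac{g(y)}{Qg(x)}}\le\abs*{\log\frac{g(y)}{g_0(x)}}+\|\varphi\|_\infty.
\]
The last function is in $L^1(\gamma)$ by Proposition \ref{prop:static}. The claim follows by dominated convergence as $k\to\infty$.

Finally, \eqref{eq:S}, Jensen's inequality and $\varrho_0=fg_0$ give
\[
\int\log\frac{g(y)}{Qg(x)}\de\gamma=S-\int\log\frac{Qg}{g_0}\de\mu_0\ge S-\log\int f\,Qg\de x,
\]
and $\int f\,Qg\de x=\int f_s\,e^\varphi g_s\de x=\int e^\varphi\de\mu_s$ by the symmetry of $P_s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
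Taking $\varphi=0$ in \eqref{eq:lower} shows that every admissible pair has action at least $\varepsilon S$. By Proposition \ref{prop:upper}, the pair $(\mu,\nabla\psi)$ attains this value. This proves the formula.

Let $(\nu,v)$ be any minimizer, let $s\in(0,1)$, and let $\varphi$ be bounded and Borel. By \eqref{eq:lower},
\[
\lambda\int\varphi\de\nu_s\le\log\int e^{\lambda\varphi}\de\mu_s\qquad\text{for all }\lambda\in\R.
\]
Equality holds at $\lambda=0$, so the two sides have the same derivative there: $\int\varphi\de\nu_s=\int\varphi\de\mu_s$. Hence $\nu=\mu$. The pair $\bigl(\mu,\frac12(v+\nabla\psi)\bigr)$ is then admissible, because \eqref{eq:FP} is affine in the velocity. By the parallelogram identity,
\[
\varepsilon S\le\A\Bigl(\mu,\frac{v+\nabla\psi}{2}\Bigr)=\varepsilon S-\frac18\int_0^1\!\!\int\abs{v_t-\nabla\psi_t}^2\de\mu_t\de t.
\]
Thus $v=\nabla\psi$ almost everywhere with respect to $\mu_t\de t$.
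\end{proof}

\end{document}
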